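# Almost everywhere convergence of a smoothing method for a class of concave complementarity problems beyond $P_0$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu and Hao proposed a smoothing Levenberg–Marquardt method for complementarity problems and asserted its global convergence without the $P_0$ property. The assertion fails in general. In this paper we ask when it becomes true after a null set of initial data is discarded. We take the Armijo constant at most $1/2$ and reduce the smoothing parameter by powers of two. We consider analytic mappings in $n\ge2$ variables with concave components and with Jacobians in a class $P_0^\pm$ strictly larger than $P_0$. For almost every starting point and initial smoothing parameter, each accumulation point is a solution or yields a certificate of infeasibility. If some Jacobian is not a $P_0$-matrix, the iterates are bounded. Strict feasibility and a second sign condition then give quadratic convergence. For linear problems with an irreducible nondegenerate matrix we obtain a complete classification. The method solves all strictly feasible problems from all initial data exactly for $P$-matrices, and from almost all initial data exactly for matrices with property $(**)$, that is, for Lipschitzian $Q_0$-matrices. For any other such matrix, it fails on some strictly feasible problem from an open set of starting points.

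**Keywords:** Nonlinear complementarity problems, Smoothing method, Almost everywhere convergence, Saddle points, Quadratic convergence

**MSC:** 90C33, 65K05

## 1 Introduction

Given a smooth mapping $F:\mathbb R^n\to\mathbb R^n$ with $n\ge2$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
When $F(x)=Mx+q$, it is a linear complementarity problem (LCP).

Many algorithms for (1.1) decrease the squared residual of an equation reformulation, and so they can only be expected to find stationary points. For the Fischer–Burmeister residual, Facchinei and Soares [1] proved that all stationary points are solutions when $F$ is a $P_0$-function. De Luca et al. [2] gave a regularity condition which decides whether an individual stationary point is a solution. Kanzow and Kleinmichel [3] treated a one-parameter family of reformulations, and smoothing methods were analysed in [4, 5]. Other problem classes have been reached by changing the algorithm, for instance through proximal perturbations [6] or probability-one homotopies [7].

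Zhu and Hao [8] combined a smoothed Levenberg–Marquardt step with the parameter update of [4, 5]. Their Theorem 4.2 asserts, with no $P_0$ assumption, that every accumulation point solves (1.1). The proof passes from a vanishing gradient to a vanishing residual, and this step is not valid; see Examples 6.1 and 6.2. However, a stationary point which attracts only a null set is harmless. This suggests a question which, to our knowledge, has not been studied: *on which problems does this method succeed from almost all initial data?*

The answer involves two matrix classes $P_0^\pm\supset P_0$ and $P^\pm\supset P$, defined in Section 2. Under the parameter conventions of Remark 3.1 we prove the following.

- Let $F$ be analytic, with concave components and Jacobians in $P_0^\pm$. For almost all initial data, every accumulation point solves (1.1) or certifies its infeasibility. The method needs no second derivatives, restarts or random perturbations of its steps.
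- If, in addition, some Jacobian is not in $P_0$, the iterates are bounded. If the problem is also strictly feasible and the Jacobians lie in $P^\pm$, the convergence is quadratic. Nonsingularity at the limit is proved, and strict complementarity is not needed.
- For an LCP with an irreducible nondegenerate matrix, these sign conditions are also necessary for almost everywhere success on all strictly feasible problems.

For irreducible nondegenerate matrices, the class $P^\pm$ turns out to be described by the property $(**)$ studied by Murthy et al. [9]. Among nondegenerate matrices, this property characterizes the Lipschitzian $Q_0$-matrices [9, 10], and the corresponding LCPs can be processed by pivoting [9]. Our contribution concerns the smoothing iteration and includes nonlinear problems. The definitions of $P_0^\pm$ and $P^\pm$ are modelled on the sign-reversal properties of $N$-matrices [11] and positive subdefinite matrices [12]. The use of centre-stable manifolds to avoid saddle points comes from [13, 14]. For line searches, Muşat and Boumal [15] obtained such a result by modifying the Armijo rule. Here concavity allows us to keep the ordinary rule.

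Our notation is as follows. Norms are Euclidean, vector inequalities are componentwise, and $\mathcal D$ is the set of diagonal matrices with positive diagonal. A vector is *unisigned* if it is $\ge0$ or $\le0$, and *mixed* otherwise. A matrix is *nondegenerate* if all its principal minors are nonzero. Problem (1.1) is *feasible* if $x\ge0$, $F(x)\ge0$ for some $x$, and *strictly feasible* if $x>0$, $F(x)>0$ for some $x$. We write
$$\Lambda_{u,v}(z)=u^Tz+v^TF(z).$$
A pair $u,v\ge0$ with $\sup_z\Lambda_{u,v}(z)<0$ rules out feasibility and is called a *certificate of infeasibility*. Standard facts about matrix classes can be found in [16].

Section 2 studies the smoothing function and the stationary points of its merit function. Section 3 states the algorithm, and Section 4 proves the convergence theorems. Section 5 classifies linear problems, and Section 6 gives examples.

## 2 Smoothing function, matrix classes and their properties

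Fix $\theta\in[0,1]$. The smoothing function used in [8] is
$$\varphi(\tau,a,b)=a+b-R(\tau,a,b),\qquad R(\tau,a,b)=\sqrt{\theta(a-b)^2+(1-\theta)(a^2+b^2)+2\tau^2}.$$
The values $\theta=0$ and $\theta=1$ give the Fischer–Burmeister and CHKS smoothing functions. Put
$$\Phi_\tau(x)=\big(\varphi(\tau,x_i,F_i(x))\big)_{i=1}^n,\qquad \Phi=\Phi_0,\qquad \Psi_\tau=\tfrac12\|\Phi_\tau\|^2,\qquad\kappa=\sqrt{2n}.$$
The zeros of $\Phi$ are the solutions of (1.1).

**Lemma 2.1.** *Let $\tau>0$, $R=R(\tau,a,b)$, and let $(p,s)$ be the gradient of $\varphi(\tau,\cdot,\cdot)$ at $(a,b)$.*

(a) *The function $\varphi(\tau,\cdot,\cdot)$ is concave, $0<p,s<2$, and $p+s\ge2-\sqrt2$.*

(b) *We have $pa+sb=\varphi(\tau,a,b)+2\tau^2/R$ and $\tau^2/R\le\varphi(0,a,b)-\varphi(\tau,a,b)\le\sqrt2\,\tau$.*

(c) *If $z\in\mathbb R^2\setminus\{0\}$ and $pz_1+sz_2=0$, then $z^T\nabla^2_{(a,b)}\varphi\,z<0$.*

(d) *We have $\frac12|\min(a,b)|\le|\varphi(0,a,b)|\le4|\min(a,b)|$.*

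*Proof.* (a) The function $R$ is the norm of an affine function of $(a,b)$, so it is convex. We have $p=1-(a-\theta b)/R$ and
$$R^2-(a-\theta b)^2=(1-\theta^2)b^2+2\tau^2>0, \tag{2.1}$$
and symmetric formulas hold for $s$. Moreover $|2-p-s|=(1-\theta)|a+b|/R\le\sqrt2$, because $R^2\ge(1-\theta)(a+b)^2/2$.

(b) Let $R_0=R(0,a,b)$. Then $R^2-R_0^2=2\tau^2$, $pa+sb=a+b-R_0^2/R$, and $R-R_0=2\tau^2/(R+R_0)$. Now use $0\le R_0\le R$ and $R\ge\sqrt2\,\tau$.

(c) Here $\nabla R^Tz=z_1+z_2$ and $z_1z_2<0$. Hence
$$z^T\nabla^2\varphi\,z=-\frac{z_1^2+z_2^2-2\theta z_1z_2-(z_1+z_2)^2}{R}=\frac{2(1+\theta)z_1z_2}{R}<0.$$

(d) We may assume $a\ge b$ and $(a,b)\neq0$. If $b\ge0$, then $\varphi(0,a,b)=2(1+\theta)ab/(a+b+R_0)$, and the denominator lies in $[a,4a]$. If $b<0$, then $a-\theta b\le R_0\le|a|+|b|$ gives $|b|\le-\varphi(0,a,b)\le4|b|$. □

Write $p_i,s_i,R_i$ for the values at $(\tau,x_i,F_i(x))$, and set $D_a=\operatorname{diag}(p_i)$, $D_b=\operatorname{diag}(s_i)$. For $\tau>0$ we then have
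$$\|\Phi(x)-\Phi_\tau(x)\|\le\kappa\tau,\qquad J:=\Phi_\tau'(x)=D_b\big(F'(x)+D_b^{-1}D_a\big). \tag{2.2}$$
If the components of $F$ are concave, so are those of $\Phi_\tau$, by Lemma 2.1(a).

**Definition 2.1.** *Let $A\in\mathbb R^{n\times n}$.*

(a) *We write $A\in P_0^\pm$ if, for every $D\in\mathcal D$, each nonzero solution of $(A+D)^Tv=0$ satisfies $v>0$ or $v<0$.*

(b) *We write $A\in P^\pm$ if every $(u,v)\in\mathbb R^{2n}$ with $u+A^Tv=0$ and $u_iv_i\ge0$ for all $i$ is unisigned.*

The system in (a) has only the zero solution for every $D$ exactly when $A\in P_0$. The system in (b) has only the zero solution exactly when $A\in P$. Thus $P_0\subset P_0^\pm$ and $P\subset P^\pm$.

**Lemma 2.2.** *Let $A$ be irreducible, and let $V=\{v:(A+D)^Tv=0\text{ for some }D\in\mathcal D\}$.*

(a) *If $v\in V\setminus\{0\}$ has a zero entry, there is a vector $y$, nonzero at some zero entry of $v$, such that $v+\varepsilon y\in V$ for all small $|\varepsilon|$.*

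(b) *If all vectors in $V$ are unisigned, then $A\in P_0^\pm$. In particular, irreducible matrices in $P^\pm$ belong to $P_0^\pm$.*

*Proof.* Let $S$ be the support of $v$ and $N$ its complement. By irreducibility, $A_{iN}\ne0$ for some $i\in S$. Choose $t>0$ with $A_{NN}+tI$ nonsingular, and put
$$y_S=e_i,\qquad y_N=-(A_{NN}+tI)^{-T}A_{iN}^T\ne0.$$
The vector $v'=v+\varepsilon y$ satisfies $(A^Tv')_N=-tv'_N$. For $l\in S$, the ratio $-(A^Tv')_l/v'_l$ stays positive when $|\varepsilon|$ is small. This proves (a). For one sign of $\varepsilon$ the vector $v'$ is mixed, which proves the first assertion of (b). For the second, take $u=Dv$ in Definition 2.1(b). □

**Lemma 2.3.** (a) *Let $A$ be symmetric and irreducible, with nonpositive off-diagonal entries and eigenvalues $\nu_1\le\nu_2\le\cdots$. If $\nu_2>0$, then $A\in P^\pm\cap P_0^\pm$.*

(b) *Let $A$ be irreducible and positive subdefinite, meaning that $A^Tv$ is unisigned whenever $v^TAv<0$. Then $A\in P_0^\pm$.*

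*Proof.* (a) Let $u=-Av$, $v\ne0$, and $u_iv_i\ge0$ for all $i$. On the support $S$ of $v$, put $E=\operatorname{diag}(u_i/v_i)\succeq0$. Then $(A_{SS}+E)v_S=0$. By interlacing, $A_{SS}+E$ has at most one nonpositive eigenvalue, counted with multiplicity. So zero is its smallest eigenvalue and is simple. By the Perron–Frobenius theorem we may assume $v\ge0$. Then $u_i\ge0$ on $S$ by hypothesis, and $u_i\ge0$ off $S$ by the signs of the entries of $A$. Hence $A\in P^\pm$, and Lemma 2.2(b) applies.

(b) If $(A+D)^Tv=0$ and $v\ne0$, then $v^TAv=-v^TDv<0$. So $Dv=-A^Tv$ is unisigned, and Lemma 2.2(b) applies. □

**Assumption A.** *The mapping $F$ is real analytic, its components are concave, and $F'(x)\in P_0^\pm$ for every $x\in\mathbb R^n$.*

The next lemma divides the unwanted stationary points into two kinds. Those of the first kind will be unstable. At those of the second kind, the algorithm will reduce $\tau$ unless the problem is infeasible.

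**Lemma 2.4.** *Let Assumption A hold. Suppose $\tau>0$, $\nabla\Psi_\tau(x)=0$ and $\Phi_\tau(x)\ne0$. Then one of the following holds.*

(a) *We have $\Phi_\tau(x)>0$ and $\nabla^2\Psi_\tau(x)\preceq J^TJ$, and $\nabla^2\Psi_\tau(x)$ has a negative eigenvalue.*

(b) *We have $\Phi_\tau(x)<0$, and the positive vectors $u=-D_a\Phi_\tau(x)$, $v=-D_b\Phi_\tau(x)$ satisfy*
$$\sup_z\Lambda_{u,v}(z)\le\|\Phi(x)-\Phi_\tau(x)\|^2-\|\Phi(x)\|^2. \tag{2.3}$$

*Proof.* Since $J^T\Phi_\tau(x)=0$, formula (2.2) and Definition 2.1(a) give $\Phi_\tau(x)>0$ or $\Phi_\tau(x)<0$.

Suppose $\Phi_\tau(x)>0$. For $h\in\mathbb R^n$ put $z^i=(h_i,(F'(x)h)_i)$. Then
$$h^T\nabla^2\Psi_\tau(x)h=\|Jh\|^2+\sum_i\Phi_{\tau,i}(x)\Big((z^i)^T\nabla^2\varphi\,z^i+s_i\,h^T\nabla^2F_i(x)h\Big).$$
Every term of the sum is nonpositive. The matrix $J$ is singular, so we can choose $h\ne0$ with $Jh=0$. By Lemma 2.1(c), each term with $h_i\ne0$ is then negative. This proves (a).

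Suppose $r:=-\Phi_\tau(x)>0$, and put $g=\Phi(x)-\Phi_\tau(x)$. The function $\Lambda_{u,v}$ is concave, and its gradient at $x$ is $J^Tr=0$. So it is maximal at $x$. By Lemma 2.1(b),
$$\Lambda_{u,v}(x)=-\|r\|^2+\sum_i\frac{2\tau^2r_i}{R_i}\le-\|r\|^2+2r^Tg=\|g\|^2-\|g-r\|^2.$$
Since $g-r=\Phi(x)$, this is (2.3). □

**Lemma 2.5.** *Let Assumption A hold, and suppose $F'(z)\notin P_0$ for some $z$. Then the sublevel sets of $\|\Phi\|$ are bounded.*

*Proof.* There are $D\in\mathcal D$ and $v>0$ with $(F'(z)+D)^Tv=0$. Put $u=Dv>0$. The concave function $\Lambda_{u,v}$ is maximal at $z$. If $\|\Phi(x)\|\le C$, then $x_i\ge-2C$ and $F_i(x)\ge-2C$ for all $i$, by Lemma 2.1(d). The inequality $u^Tx+v^TF(x)\le\Lambda_{u,v}(z)$ now bounds each $x_i$ from above. □

## 3 The algorithm

For $\tau>0$ and $\Phi_\tau(x)\ne0$, define
$$B(x,\tau)=J^TJ+\|\Phi_\tau(x)\|I,\qquad d(x,\tau)=-B(x,\tau)^{-1}J^T\Phi_\tau(x).$$
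If $\Phi_\tau(x)=0$, put $d(x,\tau)=0$. The constants $\eta,\rho,\gamma\in(0,1)$ and $\sigma\in(0,\frac12]$ are fixed throughout.

**Algorithm 3.1** (Zhu and Hao [8]).

**Step 0.** Take $\alpha\in(0,1)$ and $x^0\in\mathbb R^n$. Stop if $\Phi(x^0)=0$. Set $\beta_0=\|\Phi(x^0)\|$, $\tau_0=\alpha\beta_0/(2\kappa)$ and $k=0$.

**Step 1.** Compute $d^k=d(x^k,\tau_k)$.

**Step 2.** If $\|\Phi_{\tau_k}(x^k+d^k)\|\le\gamma\|\Phi_{\tau_k}(x^k)\|$, set $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with
$$\Psi_{\tau_k}(x^k+\lambda d^k)-\Psi_{\tau_k}(x^k)\le\sigma\lambda\nabla\Psi_{\tau_k}(x^k)^Td^k. \tag{3.1}$$
Put $x^{k+1}=x^k+\lambda_kd^k$. Stop if $\Phi(x^{k+1})=0$.

**Step 3.** If
$$\|\Phi(x^{k+1})\|\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\tau_k}(x^{k+1})\|\big\}, \tag{3.2}$$
set $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and $\tau_{k+1}=2^{-j}\tau_k$, where $j\ge1$ is any integer for which $\tau_{k+1}\le(\alpha\beta_{k+1}/(2\kappa))^2$. Otherwise keep $\beta_{k+1}=\beta_k$ and $\tau_{k+1}=\tau_k$. Increase $k$ by one and return to Step 1.

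**Remark 3.1.** Three conventions differ from [8].

1. We require $\sigma\le\frac12$. The experiments in [8] use $\sigma=0.01$.
2. In [8], $\tau_{k+1}$ may be any positive number below certain bounds. We choose it by repeated halving, and all those bounds can be met by taking $j$ large.
3. We stop at solutions, whereas [8] stops at stationary points of $\Psi_0$.

The *initial data* are the pair $(x^0,\alpha)$, and a *run* is a sequence generated with any admissible choices of $j$. A statement holds *for almost all initial data* if it holds for every run whenever $(x^0,\alpha)$ lies outside a Lebesgue null subset of $\mathbb R^n\times(0,1)$. A run which stops has found a solution, so we consider only infinite runs. Let
$$K=\{k+1:\ (3.2)\text{ holds at iteration }k\}.$$
The following proposition uses arguments of the kind found in [4, 5].

**Proposition 3.1.** *Let $F$ be continuously differentiable. Then Algorithm 3.1 is well defined, and*
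$$\|\Phi(x^k)\|\le2\beta_0,\qquad\|x^{k+1}-x^k\|\le\sqrt{\beta_0}\qquad\text{for all }k. \tag{3.3}$$
*If $K$ is infinite, then $\tau_k\to0$ and $\Phi(x^k)\to0$. If $K$ is finite and $\tau$ is the final smoothing parameter, then every accumulation point $\hat x$ satisfies*
$$\nabla\Psi_\tau(\hat x)=0,\qquad\|\Phi(\hat x)-\Phi_\tau(\hat x)\|<\|\Phi(\hat x)\|, \tag{3.4}$$
*and in particular $\Phi_\tau(\hat x)\ne0$.*

*Proof.* Either $d^k=0$ or $d^k$ is a descent direction, so Step 2 is well defined. At an update, (2.2) gives $\beta_{k+1}\le\max\{\eta\beta_k,\kappa\tau_k/\alpha\}$. Since $\kappa\tau_0/\alpha=\beta_0/2$, after $l$ updates we have
$$\tau_k\le2^{-l}\tau_0,\qquad\beta_k\le\max\{\eta,\tfrac12\}^l\beta_0.$$
Between updates the smoothed residual does not increase. Hence $\|\Phi_{\tau_k}(x^k)\|\le\beta_k+\kappa\tau_k$ and $\|\Phi(x^k)\|\le\beta_k+2\kappa\tau_k$. Also $\|(J^TJ+\mu I)^{-1}J^T\|\le1/(2\sqrt\mu)$ for $\mu>0$, so $\|d^k\|\le\frac12\|\Phi_{\tau_k}(x^k)\|^{1/2}$. These estimates prove (3.3) and the assertion for infinite $K$.

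Let $K$ be finite. Since (3.2) eventually fails, we get $\Phi(\hat x)\neq0$ and $\|\Phi(\hat x)-\Phi_\tau(\hat x)\|\le\alpha\|\Phi(\hat x)\|$. This is the inequality in (3.4). Suppose $\nabla\Psi_\tau(\hat x)\ne0$. By continuity of $d(\cdot,\tau)$, one fixed step $\rho^m$ satisfies (3.1) throughout a neighbourhood of $\hat x$, on which $\nabla\Psi_\tau^Td$ is bounded above by a negative constant. Each late visit to this neighbourhood lowers $\Psi_\tau$ by a fixed amount, under either rule of Step 2. There are infinitely many visits, which is impossible. □

## 4 Convergence of the algorithm

We first show that backtracking ceases near a stationary point of the kind described in Lemma 2.4(a). The second half of the proof is the Łojasiewicz argument of [17].

**Lemma 4.1.** *Let Assumption A hold, let $K$ be finite, and let $\tau$ be the final smoothing parameter. If an accumulation point $\hat x$ satisfies $\Phi_\tau(\hat x)>0$, then $x^k\to\hat x$ and $\lambda_k=1$ for all large $k$.*

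*Proof.* By (3.4), $d(\hat x,\tau)=0$. Write $d=d(x,\tau)$ and $g=\nabla\Psi_\tau(x)$. For $x$ in a small ball $U$ around $\hat x$, continuity and concavity give
$$0<\Phi_\tau(x+d)\le\Phi_\tau(x)+Jd.$$
Since $g^Td=-d^TBd\le-\|Jd\|^2$, it follows that
$$\Psi_\tau(x+d)-\Psi_\tau(x)\le g^Td+\tfrac12\|Jd\|^2\le\tfrac12g^Td\le-c\|g\|\,\|d\| \tag{4.1}$$
on $U$, for some $c>0$. As $\sigma\le\frac12$, the unit step is accepted on $U$.

By the Łojasiewicz inequality for the analytic function $\Psi_\tau$, after shrinking $U$ there are $\omega\in(0,1)$ and $C>0$ with $|\Psi_\tau(x)-\Psi_\tau(\hat x)|^\omega\le C\|g\|$ on $U$. For large $k$, the numbers $\delta_k=\Psi_\tau(x^k)-\Psi_\tau(\hat x)$ decrease to zero. For such $k$ with $x^k\in U$, inequality (4.1) and concavity of $t^{1-\omega}$ give
$$\|x^{k+1}-x^k\|\le C'\big(\delta_k^{1-\omega}-\delta_{k+1}^{1-\omega}\big).$$
This also holds if $\delta_k=0$, since then $d^k=0$. Start from an index at which $\|x^k-\hat x\|+C'\delta_k^{1-\omega}$ is less than the radius of $U$. Summation shows that the sequence stays in $U$ and has finite length. Its limit is $\hat x$. □

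**Lemma 4.2.** *Under Assumption A, for almost all initial data the situation of Lemma 4.1 does not occur.*

*Proof.* On $X=\mathbb R^n\times(0,\infty)$ define
$$T_\lambda(x,\tau)=(x+\lambda d(x,\tau),\tau),\qquad H(x,\tau)=(x,\tau/2),$$
and put
$$Z=\{(x,\tau):\Phi_\tau(x)=0\},\qquad\Sigma=\{(x,\tau):\Phi_\tau(x)>0,\ \nabla\Psi_\tau(x)=0\}.$$
We may assume $\Sigma\ne\emptyset$.

(1) *The set $Z$ is null and $X\setminus Z$ is connected.* If $J^Ty=0$ and $y\ne0$, then $y>0$ or $y<0$. All components $-2\tau/R_i$ of $\partial_\tau\Phi_\tau$ are negative, so $y^T\partial_\tau\Phi_\tau\ne0$. Thus $(x,\tau)\mapsto\Phi_\tau(x)$ is a submersion, and $Z$ is a closed submanifold of $X$ of codimension $n\ge2$. Both claims follow.

(2) *For $0<\lambda\le1$, preimages of null sets under $T_\lambda$ are null.* At a point of $\Sigma$, the derivative of $T_\lambda$ is block triangular with diagonal blocks
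$$I-\lambda B^{-1}\nabla^2\Psi_\tau\qquad\text{and}\qquad1.$$
By Lemma 2.4(a), $\nabla^2\Psi_\tau\preceq J^TJ\prec B$. So the eigenvalues of $B^{-1}\nabla^2\Psi_\tau$ are real and less than one, and $\det T_\lambda'\ne0$ at this point. The function $\det T'_\lambda$ is analytic on the connected open set $X\setminus Z$, so its zero set is null. Outside this set and $Z$, the map $T_\lambda$ is a local diffeomorphism. A countable covering proves the claim.

(3) *Orbits of $T_1$ which converge to a point of $\Sigma$ enter a fixed null set.* We use the centre-stable manifold theorem [18, Theorem III.7] in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the fixed point has an open neighbourhood $V$ such that the points whose forward orbits stay in $V$ lie in a $C^1$ submanifold of positive codimension.

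This applies to $T_1$ at every point of $\Sigma$, by (2) and because $B^{-1}\nabla^2\Psi_\tau$ has a negative eigenvalue there. Countably many of the neighbourhoods cover $\Sigma$. The union $W$ of the corresponding submanifolds is the required null set.

(4) Let $\mathcal N$ be the union of the sets $G^{-1}(W)$, where $G$ ranges over the countably many finite compositions of $H,T_1,T_\rho,T_{\rho^2},\dots$. By (2), $\mathcal N$ is contained in a Borel null set. By (3), any run as in Lemma 4.1 has $(x^0,\tau_0)\in\mathcal N$. For each $x^0$ which is not a solution, $\tau_0$ is a fixed positive multiple of $\alpha$. Fubini's theorem completes the proof. □

**Theorem 4.1.** *Let Assumption A hold. For almost all initial data, the following statements are true.*

(a) *If (1.1) is feasible and $\{x^k\}$ has an accumulation point, then $K$ is infinite, $\Phi(x^k)\to0$, and every accumulation point solves (1.1).*

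(b) *If (1.1) is infeasible and $\hat x$ is an accumulation point, then $\tau_k$ is eventually equal to some $\tau>0$, and $(-D_a\Phi_\tau(\hat x),-D_b\Phi_\tau(\hat x))$ is a certificate of infeasibility.*

*If some Jacobian of $F$ is not a $P_0$-matrix, then $\{x^k\}$ is bounded for all initial data.*

*Proof.* Exclude the null set of Lemma 4.2. Suppose $K$ is finite and $\hat x$ is an accumulation point. By Proposition 3.1 and Lemma 2.4, $\hat x$ is of the kind described in Lemma 2.4(b). By (3.4), the right-hand side of (2.3) is negative, so we obtain the stated certificate.

For a feasible problem this is impossible. Hence $K$ is infinite, and Proposition 3.1 gives (a). For an infeasible problem with an accumulation point, $K$ must be finite by the same proposition, which gives (b). Boundedness follows from (3.3) and Lemma 2.5. □

We turn to the rate of convergence.

**Theorem 4.2.** *Let $F$ be twice continuously differentiable with concave components, and let (1.1) be strictly feasible. Suppose $K$ is infinite and $x^*$ is an accumulation point with $F'(x^*)\in P^\pm$. Then $x^*$ is a solution, and $x^k\to x^*$ Q-quadratically.*

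*Proof.* The point $x^*$ is a solution by Proposition 3.1.

(1) *For $x$ near $x^*$ and small $\tau>0$, the matrices $J$ have uniformly bounded inverses.* Otherwise, passing to the limit along a sequence $(x,\tau)\to(x^*,0)$, we obtain limits $D_a,D_b$ and a unit vector $y$ with $(D_a+D_bF'(x^*))^Ty=0$. Put $u=D_ay$ and $v=D_by$. Then $u+F'(x^*)^Tv=0$ and $u_iv_i\ge0$, and $(u,v)\ne0$ by Lemma 2.1(a). Since $F'(x^*)\in P^\pm$, we may assume $(u,v)\ge0$.

The concave function $\Lambda_{u,v}$ is maximal at $x^*$. In the limit, Lemma 2.1(b) gives $p_ix_i^*+s_iF_i(x^*)=0$ for all $i$, so the maximum is zero. But $\Lambda_{u,v}$ is positive at a strictly feasible point, a contradiction.

(2) *Estimate of the full step.* Put $e=\|x-x^*\|$. Taylor's formula and Lemma 2.1(b) give
$$\big(J(x-x^*)-\Phi_\tau(x)\big)_i=2\tau^2/R_i-p_ix_i^*-s_iF_i(x^*)+O(e^2).$$
If $x_i^*>0$, then $F_i(x)=O(e)$, and (2.1) yields $p_i=O(e^2+\tau^2)$. Likewise $s_i=O(e^2+\tau^2)$ if $F_i(x^*)>0$. Therefore
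$$\|J(x-x^*)-\Phi_\tau(x)\|=O(e^2+\tau). \tag{4.2}$$
Letting $\tau\downarrow0$ and using (1), we see that near $x^*$ the residual $\|\Phi(x)\|$ lies between two positive multiples of $e$. With $\mu=\|\Phi_\tau(x)\|=O(e+\tau)$, we also have
$$x+d-x^*=(J^TJ+\mu I)^{-1}\big[J^T(J(x-x^*)-\Phi_\tau(x))+\mu(x-x^*)\big].$$
By (1) and (4.2), there is a constant $C$ with
$$\|x+d(x,\tau)-x^*\|\le C(e^2+\tau). \tag{4.3}$$

(3) *Convergence.* Let $e_k=\|x^k-x^*\|$. Since $0<\lambda_k\le1$, inequality (4.3) gives $e_{k+1}\le\max\{e_k,C(e_k^2+\tau_k)\}$ when $e_k$ and $\tau_k$ are small. As $\tau_k\to0$, a sufficiently late visit to any small ball around $x^*$ is permanent. Hence $x^k\to x^*$.

Take a large $k\in K$. Then $\beta_k=\|\Phi(x^k)\|$ and $\tau_k=O(e_k^2)$. So $\|\Phi_{\tau_k}(x^k)\|$ is at least a fixed positive multiple of $e_k$, while $\|\Phi_{\tau_k}(x^k+d^k)\|=O(e_k^2)$ by (4.3). Step 2 therefore takes $\lambda_k=1$, and $e_{k+1}=O(e_k^2)$. Also $\|\Phi(x^{k+1})\|\le\eta\beta_k$, so $k+1\in K$. Induction completes the proof. □

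Theorems 4.1 and 4.2 combine as follows.

**Corollary 4.1.** *Let Assumption A hold. Suppose all Jacobians of $F$ lie in $P^\pm$ and at least one is not in $P_0$. If (1.1) is strictly feasible, then for almost all initial data Algorithm 3.1 converges Q-quadratically to a solution.*

## 5 Classification of linear problems

Let $F(x)=Mx+q$ with $M$ nondegenerate. Exchanging $x_i$ and $y_i$ in the relation $y=Mx$, for all $i$ in some index set, gives a relation $\zeta=\bar M\xi$. The matrix $\bar M$ is a *principal pivotal transform* of $M$, and it is again nondegenerate. Following [9], $M$ has *property* $(**)$ if, in every such transform including $M$ itself, each row with a nonpositive diagonal entry is nonpositive. Every $P$-matrix has this property vacuously.

**Lemma 5.1.** *An irreducible nondegenerate matrix $M$ has property $(**)$ if and only if $M\in P^\pm$.*

*Proof.* Let $\mathcal W=\{(u,v):u+M^Tv=0\}$. For $w=(u,v)\in\mathcal W$, write $w_i=(u_i,v_i)$. Call $w$ *conformal* if $u_iv_i\ge0$ for all $i$, and *strict at $i$* if $u_iv_i>0$.

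Say that $w_i$ has *slope* $t\in[0,\infty)$ if $u_i=tv_i$, and slope $\infty$ if $v_i=0$. Call $t\in[0,\infty]^n$ *regular* if $w=0$ is the only vector in $\mathcal W$ with slope $t_i$ at every $i$. With $S=\{i:t_i<\infty\}$, this means
$$\det(M_{SS}+\operatorname{diag}t_S)\ne0, \tag{5.1}$$
where an empty determinant equals one. By nondegeneracy, every $t\in\{0,\infty\}^n$ is regular.

The space $\mathcal W$ is the orthogonal complement of the graph of $M$. Exchanging $u_i$ and $v_i$ on an index set therefore turns it into the corresponding space for $\bar M$. In that space, the vector with $v=e_j$ has $u=-\bar M^Te_j$. Since $\bar M_{jj}\neq0$, property $(**)$ is equivalent to the following statement:

(E) *If $w\in\mathcal W$, $w_j>0$, and every other pair has slope $0$ or $\infty$, then $w\ge0$.*

Clearly $M\in P^\pm$ implies (E). For the converse, assume (E), and suppose that a mixed conformal vector exists.

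(1) *Some mixed vector in $\mathcal W$ is strict at every index.* Choose a mixed conformal $w$ with as many strict indices as possible. Suppose that exactly one coordinate of some pair $w_l$ vanishes. Define linear forms $\ell_i$ on $\mathcal W$ as follows:

- $\ell_i=v_i$ if $w$ is strict at $i$;
- $\ell_i$ is the vanishing coordinate if exactly one coordinate of $w_i$ vanishes;
- $\ell_i=u_i-tv_i$ if $w_i=0$.

These forms are independent for $t=0$, hence also for a small $t>0$. Take $w'\in\mathcal W$ with $\ell_l(w')=1$ and $\ell_i(w')=0$ for $i\ne l$. For a small $\varepsilon$ of suitable sign, $w+\varepsilon w'$ is mixed and conformal and has more strict indices. This is a contradiction.

So each pair of $w$ is strict or zero, and $(M+D)^Tv=0$ for some $D\in\mathcal D$. If some pair were zero, Lemma 2.2(a) would again increase the number of strict indices. This proves (1). Thus the set $\mathcal O$ of mixed $v$ for which $(-M^Tv,v)$ is strict at every index is nonempty and open.

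(2) *Choice of a generic vector.* By irreducibility, we can number the indices so that each $i\ge2$ has some $l<i$ with $M_{li}\ne0$. Put $t_i(v)=-(M^Tv)_i/v_i$, and
$$\mathcal T_1=\{0,\infty\},\qquad\mathcal T_i=\{0,t_i(v),\infty\}\quad(i\ge2).$$
For each selection from $\prod_i\mathcal T_i$, the determinant (5.1) is affine in each selected $t_i(v)$. The coefficient of their full product is a principal minor of $M$ or one, so it is nonzero. Along $v=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ with $\varepsilon\downarrow0$, we have $|t_i(v)|\to\infty$ for every $i\ge2$. Hence each of these determinants is a nonzero rational function of $v$.

We can therefore fix $v^*\in\mathcal O$ for which all elements of $\prod_i\mathcal T_i$ are regular. Write $t_i^*=t_i(v^*)\in(0,\infty)$.

(3) *If $w\in\mathcal W$, $w_j>0$, and $w_i$ has a slope $t_i\in\mathcal T_i$ for every $i\ne j$, then $w\ge0$.* We use induction on the number $m$ of indices $i\ne j$ with $0<t_i<\infty$, simultaneously for all $j$. The case $m=0$ is (E).

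Let $m\ge1$, and pick $i\neq j$ with $t_i=t_i^*$. If $w_i=0$, assign it slope $0$ and use the induction hypothesis. Otherwise $\epsilon w_i>0$ for a sign $\epsilon\in\{1,-1\}$. Let $\Pi$ be the subspace of $\mathcal W$ with slope $t_l$ at all $l\ne i,j$. By regularity, $\dim\Pi=2$, and no nonzero vector in $\Pi$ has a zero coordinate in each of the pairs $i$ and $j$. The planar cone
$$\{z\in\Pi:z_j\ge0,\ \epsilon z_i\ge0\}$$
is thus pointed, and it contains $w$ in its interior. Write $w=w'+w''$ with nonzero vectors on its two extreme rays.

Each of $w',w''$ has slope $0$ or $\infty$ at one of $i,j$, and is strict at the other. Applying the induction hypothesis to it or to its negative shows that it is unisigned. Since $w_j>0$, we may assume $w'\ge0$.

Suppose $w''\le0$. Then $w''_j=0$, so $w''_i<0$ and $\epsilon=-1$. This forces $w'_i=0$, and hence $w''_i=w_i$ has slope $t_i^*$. Now $w''\ne0$ has a slope in $\mathcal T_l$ at every index $l$, contrary to regularity. So $w''\ge0$, and (3) follows.

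Finally, apply (3) with $j=1$ to $\pm(-M^Tv^*,v^*)$. It shows that $v^*$ is unisigned, a contradiction. □

**Theorem 5.1.** *Let $M$ be irreducible and nondegenerate, and apply Algorithm 3.1 to $F(x)=Mx+q$.*

(i) *If $M$ is a $P$-matrix, then for every $q$ and all initial data the iterates converge Q-quadratically to the solution.*

(ii) *Let $M$ have property $(**)$ without being a $P$-matrix. Then the iterates are bounded. For every $q$ and almost all initial data:*

- *if the LCP is feasible, every accumulation point is a solution;*
- *if it is strictly feasible, the iterates converge Q-quadratically;*
- *if it is infeasible, then for some $k$ the vector $v=-D_b\Phi_{\tau_k}(x^k)$ satisfies $v>0$, $M^Tv<0$ and $q^Tv<0$, which proves infeasibility.*

*However, for every $\alpha$ there are a strictly feasible LCP with matrix $M$ and a non-solution $x^0$ such that $x^k=x^0$ for all $k$.*

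(iii) *If $M$ does not have property $(**)$, there are a strictly feasible LCP with matrix $M$ and a nonempty open set of starting points from which, for every $\alpha$, the iterates are bounded and $\inf_k\|\Phi(x^k)\|>0$.*

*Proof.* (i) This is the classical situation. If $\|\Phi\|$ were bounded along an unbounded sequence, Lemma 2.1(d) would give a unit vector $h$ with $\min(h,Mh)=0$, contrary to nondegeneracy. So the iterates are bounded by (3.3). The matrix $J$ is always nonsingular, so (3.4) cannot hold and $K$ is infinite. Every LCP with a $P$-matrix is strictly feasible, and Theorem 4.2 applies.

(ii) By Lemmas 5.1 and 2.2, $M\in P^\pm\cap P_0^\pm$. By nondegeneracy, $M\notin P_0$. Theorem 4.1 and Corollary 4.1 give boundedness and the first two assertions. In the infeasible case, the certificate at an accumulation point satisfies $v>0$, $-M^Tv=u>0$ and $\Lambda_{u,v}\equiv q^Tv<0$. These strict inequalities persist at nearby iterates.

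To construct the exceptional starting point, take $v>0$ and $D=\operatorname{diag}(c_i^2)$, $c_i>0$, with $(M+D)^Tv=0$. For $\varepsilon>0$ put
$$r(\varepsilon)=\Big(\frac1{1+\theta}+\frac{(1-\theta)\varepsilon^2}{2(1+\theta)^2}\Big)^{1/2},\qquad a_i=\frac{\varepsilon}{1+\theta}+\frac{r(\varepsilon)}{c_i},\qquad b_i=\frac{\varepsilon}{1+\theta}+c_ir(\varepsilon).$$
Squaring shows that $R(1,a_i,b_i)=a_i+b_i-\varepsilon$, that is, $\varphi(1,a_i,b_i)=\varepsilon$. Consequently $p_iR_i=(1+\theta)c_ir$ and $s_iR_i=(1+\theta)r/c_i$. Hence $p_i/s_i=c_i^2$ and
$$\varepsilon s_i=\frac{1+\theta}{c_i}\Big(\frac{1-\theta}{(1+\theta)r(\varepsilon)}+\frac{c_i+c_i^{-1}}{\varepsilon}\Big)^{-1}.$$
This expression increases continuously and strictly from $0$ to $\infty$.

For $t>0$, choose $\varepsilon=\varepsilon_i(t)$ at index $i$ so that $\varepsilon_is_i=tv_i$. Put $x^0=a$ and $q=b-Ma$. Then $x^0$ is strictly feasible, and $\nabla\Psi_1(x^0)=t(M+D)^Tv=0$. The number $\beta_0=\|\Phi(x^0)\|$ depends continuously on $t$. By (2.2), it is less than $2\kappa$ for small $t$ and tends to infinity with $t$. Choose $t$ with $\beta_0=2\kappa/\alpha$. Then $\tau_0=1$ and $d^0=0$. The right-hand side of (3.2) is at most $\max\{\eta,\frac12\}\beta_0<\beta_0$, so neither the point nor the parameters ever change.

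(iii) There is a principal pivotal transform $\bar M$ with $\bar M_{jj}<0$ and $\bar M_{jl}>0$ for some $j,l$. The corresponding exchange turns $y=Mx+q$ into $\zeta=\bar M\xi+\bar q$. Here $q\mapsto\bar q$ is bijective, and $x\mapsto\xi$ is an affine bijection whose linear part does not depend on $q$. By symmetry of $\varphi$, the $i$th component of $\Phi(x)$ is $\varphi(0,\xi_i,\zeta_i)$.

Take $\bar q_j=-1$ and $\bar q_i=L$ for $i\ne j$. Since $\bar M_{jl}>0$, there is $\bar\xi>0$ with $(\bar M\bar\xi)_j>1$. So the problem is strictly feasible for large $L$.

Consider starting points with $\|\xi^0\|<1$. For all large $L$, Lemma 2.1(d) gives $\beta_0\le C_1$. By (3.3), the steps have length at most $C_2$ in the variable $\xi$. Both constants are independent of $L$ and $\alpha$. Also by (3.3), every iterate satisfies $|\min(\xi_i,\zeta_i)|\le4C_1$ for all $i$.

Suppose an iterate satisfies
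$$\zeta_i>\xi_i\qquad\text{for all }i\ne j. \tag{5.2}$$
Then $|\xi_i|\le4C_1$ for $i\ne j$. The inequalities $\xi_j,\zeta_j\ge-4C_1$, together with $\bar M_{jj}<0$, bound $\xi_j$ on both sides. Thus $\|\xi\|\le C_3$, for some $C_3\ge1$ independent of $L$ and $\alpha$.

Now take $L$ so large that (5.2) holds whenever $\|\xi\|\le C_2+C_3$. By induction, all iterates satisfy $\|\xi\|\le C_3$. A solution in this ball would have $\xi_i=0$ for $i\ne j$ and $\xi_j\ge0$. This would give $\zeta_j=\bar M_{jj}\xi_j-1<0$, which is impossible. So $\|\Phi\|$ has a positive minimum on the ball. □

**Remark 5.1.** The proof of (iii) uses only (3.3). Adding curvature steps or random steps cannot repair this failure as long as those two bounds are kept.

## 6 Examples

The following examples are verified analytically.

**Example 6.1.** Let
$$M=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad q=(1,1)^T.$$
The solutions are $(0,0)^T$ and $(1,1)^T$. At $x^0=(\frac12,\frac12)^T$ we have $F(x^0)=x^0$. So $J$ is a multiple of $I+M$, and $\Phi_\tau(x^0)$ is a multiple of $(1,1)^T$. Hence $d(x^0,\tau)=0$ for all $\tau$ and $\theta$, and the method never leaves this non-solution.

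The eigenvalues of $M$ are $-1$ and $3$, so Lemmas 2.3 and 5.1 place it in case (ii). The method therefore converges quadratically to one of the two solutions for almost all initial data.

**Example 6.2.** Let
$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad M^{-1}=\frac13\begin{pmatrix}-1&2\\2&-1\end{pmatrix}.$$
Since $M$ has positive entries, the LCP is solvable for every $q$. The transform $M^{-1}$ violates $(**)$. By case (iii), the method fails on a solvable problem from an open set of starting points.

**Example 6.3.** Let $A$ be symmetric and irreducible, with nonpositive off-diagonal entries and eigenvalues $\nu_1<\nu_2\le\cdots$. One instance is the tridiagonal matrix of [8, Example 5.4], for which $\nu_j=4-2\cos\frac{j\pi}{n+1}$. Consider
$$F(x)=Ax-\big(f_1(x_1),\dots,f_n(x_n)\big)^T+q,$$
where each $f_i$ is convex and analytic, with $f_i'<\nu_2$ everywhere and $\sup f_i'>\nu_1$. This is a discrete obstacle problem with a nonlinearity of the type studied by Ambrosetti and Prodi [19].

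Every Jacobian satisfies the hypotheses of Lemma 2.3(a). Some Jacobian has a negative eigenvalue and so is not in $P_0$. Hence Corollary 4.1 applies whenever the problem is strictly feasible.

The bound $\nu_2$ is sharp. Take $M=A-cI$, where $c$ is not an eigenvalue of any principal submatrix of $A$. For $c>\nu_2$, an eigenvector for $\nu_2$ is mixed, being orthogonal to the positive first eigenvector, and it lies in the kernel of $M+(c-\nu_2)I$. Thus $M\notin P^\pm$. Theorem 5.1 gives Table 1.

**Table 1:** Behaviour of Algorithm 3.1 on strictly feasible problems with $M=A-cI$

| Range of $c$ | Case | Behaviour |
|---|---|---|
| $c<\nu_1$ | (i) | quadratic convergence for all initial data |
| $\nu_1<c<\nu_2$ | (ii) | quadratic convergence for almost all initial data |
| $c>\nu_2$ | (iii) | failure from an open set of starting points, for some $q$ |

The $P_0$ property is lost at the first eigenvalue, but almost everywhere convergence persists up to the second.

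## 7 Conclusion

The smoothing method of [8] is not globally convergent for arbitrary $F$, but for almost all initial data it works beyond the $P_0$ class. Under Assumption A, stationary points with positive residual attract only a null set. Those with negative residual either trigger a reduction of the smoothing parameter or prove infeasibility. For irreducible nondegenerate matrices, property $(**)$ is exactly the condition for almost everywhere success on all strictly feasible problems. The corresponding classification for reducible or degenerate matrices is not settled here.
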